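# JAW Revisited: A Short Proof of Guaranteed Coverage under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Prinster, Liu and Saria that JAW, the jackknife+ with likelihood-ratio weights, has coverage at least $1-2\alpha$ under covariate shift. We give a short, self-contained proof. It draws $n+1$ points with no shift, runs JAW with each point held out in turn, and bounds the total weight of the runs that fail. The only probabilistic tools are the definition of a likelihood ratio and linearity of expectation. The proof needs no weighted exchangeability, no conditioning and no permutation argument. It also never uses the symmetry of the fitting algorithm, so that hypothesis can be dropped.

## 1 Introduction

**Coverage under covariate shift** An interval calibrated on one population may undercover on another. JAW [Prinster et al., 2022] addresses this when the two populations differ only in their covariates. It reweights the jackknife+ of Barber et al. [2021] by the likelihood ratio and keeps the finite-sample guarantee of $1-2\alpha$.

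**The existing argument** The original proof builds an array of leave-two-out residuals, singles out certain "strange" points, and bounds their total weight. It then uses weighted exchangeability [Tibshirani et al., 2019] to convert that weight into the probability that the test point is strange. The conversion requires tracking the array under permutations of the data, which is why the fitting algorithm must be symmetric.

**Holding out each point in turn** The conversion can be avoided. On an unshifted sample, the importance-weighted leave-one-out error of JAW itself is an unbiased estimate of its error under shift. It is therefore enough to bound this estimate on every data set, and one inequality does so.

**This note makes two contributions:**

1. We prove the JAW guarantee from the definitions, without invoking any earlier result.
2. We show that the same proof covers algorithms that depend on the order of their training data, with no change to the method.

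## 2 Preliminaries and Related Work

### 2.1 Covariate shift

Write $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$. The covariate shift model [Shimodaira, 2000] is

$$Z_1,\dots,Z_n\overset{\text{iid}}{\sim}P=P_X\times P_{Y|X},\qquad Z_{n+1}\sim\tilde P=\tilde P_X\times P_{Y|X}\ \text{ independently}.\tag{1}$$

We assume that $\tilde P_X$ is absolutely continuous with respect to $P_X$, with likelihood ratio $w=\mathrm d\tilde P_X/\mathrm dP_X:\mathbb R^d\to[0,\infty)$. Since the conditional laws agree,

$$\mathrm d\tilde P(x,y)=w(x)\,\mathrm dP(x,y).\tag{2}$$

### 2.2 Standard and weighted conformal prediction

Conformal prediction [Vovk et al., 2005] obtains coverage from exchangeable data and a symmetric algorithm. Tibshirani et al. [2019] extend it to (1) through weighted exchangeability. They condition on the unordered sample and sum over permutations, finding that each observation is the test point with probability proportional to its likelihood ratio.

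Some recent work uses the change of measure (2) directly. Pournaderi [2026] does so for weighted split conformal prediction, and Meghrazi and Li [2026] for weighted conformal e-values. Step 1 of our proof uses the same device.

### 2.3 Jackknife+

Barber et al. [2021] prove the $1-2\alpha$ guarantee for exchangeable data. They compare each pair of points under the model fitted without either, and then count pairs as in Landau's [1953] work on tournaments (see also Lemma 6.4 of Angelopoulos et al. [2024]). Weighted forms of this count appear in Barber et al. [2023] and Prinster et al. [2022]. The comparison and the count in our Steps 2 and 3 come from this line of work. We shorten them but do not claim them as new.

Recent treatments of the unweighted method [Bhattacharyya et al., 2026, Gasparin, 2026] also rest on counting, and they retain the symmetry assumption. Barber et al. [2023] allow nonsymmetric algorithms, in a setting with nonexchangeable data, by adding a random swap to the method.

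## 3 Proposed proof

### 3.1 The JAW interval

Let $\mathcal A$ be any measurable algorithm that maps an ordered list of data points to a real-valued predictor. For $j\le n$, set

$$\widehat\mu_{-j}=\mathcal A(Z_1,\dots,Z_{j-1},Z_{j+1},\dots,Z_n),\qquad R_j^{LOO}=|Y_j-\widehat\mu_{-j}(X_j)|.$$

JAW attaches an interval to each training point, and the whole line to the test point:

$$[L_j,U_j]=\big[\widehat\mu_{-j}(X_{n+1})-R_j^{LOO},\ \widehat\mu_{-j}(X_{n+1})+R_j^{LOO}\big],\qquad [L_{n+1},U_{n+1}]=[-\infty,\infty].$$

Put $w_j=w(X_j)$ and $W=\sum_{j=1}^{n+1}w_j$. For $\alpha\in(0,1)$, the interval of Prinster et al. [2022] is

$$\widehat C^{\text{JAW}}_{n,\alpha}(X_{n+1})=\Big[\,Q_\alpha\Big(\sum_{j=1}^{n+1}\frac{w_j}{W}\delta_{L_j}\Big),\ Q_{1-\alpha}\Big(\sum_{j=1}^{n+1}\frac{w_j}{W}\delta_{U_j}\Big)\Big].\tag{3}$$

Here $Q_\beta$ is a level $\beta$ quantile: the mass strictly below it is at most $\beta$, and the mass strictly above it is at most $1-\beta$. Each endpoint may use either the smallest or the largest such value. If $W=0$, which has probability zero under (1), we take the interval to be $\mathbb R$.

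### 3.2 Coverage of the JAW interval

**Theorem 1.** *Under (1), with $\tilde P_X$ absolutely continuous with respect to $P_X$, for every algorithm $\mathcal A$ and every $\alpha\in(0,1)$,*

$$\mathbb P\big\{Y_{n+1}\in\widehat C^{\text{JAW}}_{n,\alpha}(X_{n+1})\big\}\ge 1-2\alpha.$$

**Remarks:**

1. For symmetric $\mathcal A$, this is Theorem 1 of Prinster et al. [2022]. Ties, atoms, zero weights and unbounded likelihood ratios are all allowed.
2. The algorithm may depend on the order of its input, as one pass of gradient descent does. Each leave-one-out fit receives only the remaining points, in their original order. Appendix A covers randomized algorithms.

**Proof.** Let $f(z_1,\dots,z_n;z)$ be the indicator that JAW, trained on $z_1,\dots,z_n$, misses the label of the test point $z$. We must show that $\varepsilon=\int f\,\mathrm d(P^n\times\tilde P)$ is at most $2\alpha$.

1. *Running JAW on unshifted data.* Draw $Z_1,\dots,Z_{n+1}$ iid from $P$, and let $Z_{-i}$ be this list with entry $i$ deleted. *Run $i$* is JAW with training list $Z_{-i}$ and test point $Z_i$. In every run, point $j$ has weight $w_j$ and the total weight is $W$. Let $M$ be the set of $i$ for which run $i$ misses $Y_i$, and let $m=\sum_{i\in M}w_i$. By (2),

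   $$\mathbb E[m]=\sum_{i=1}^{n+1}\mathbb E\big[w(X_i)f(Z_{-i};Z_i)\big]=(n+1)\,\varepsilon,\qquad \mathbb E[W]=n+1.$$

   So it suffices to show that $m\le 2\alpha W$ for every sample.

2. *Two facts about the runs.* Let $c_{ij}$ be the indicator that, in run $i$, the interval attached to point $j$ contains $Y_i$. Then $c_{ii}=1$. For $i\ne j$, deleting $Z_i$ and then $Z_j$ leaves the same list as deleting $Z_j$ and then $Z_i$. Runs $i$ and $j$ thus share the model $\mu$ fitted to that list, and $c_{ij}=1$ exactly when $|Y_i-\mu(X_i)|\le|Y_j-\mu(X_j)|$. Hence

   $$c_{ij}+c_{ji}\ge1\qquad\text{for all }i,j.\tag{4}$$

   If $Y_i$ lies above the upper quantile of run $i$, so does the right endpoint of every interval containing $Y_i$. If it lies below the lower quantile, so does every such left endpoint. The definition of a quantile therefore gives

   $$\sum_{j=1}^{n+1}w_jc_{ij}\le\alpha W\qquad\text{for all }i\in M.\tag{5}$$

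3. *Bounding the weight of the failed runs.* By (4) and then (5),

   $$m^2\ \le\ \sum_{i,j\in M}w_iw_j\,(c_{ij}+c_{ji})\ =\ 2\sum_{i\in M}w_i\sum_{j\in M}w_jc_{ij}\ \le\ 2\alpha W m.$$

   Thus $m\le2\alpha W$. $\qquad\blacksquare$

## 4 Comparison with earlier proofs

### 4.1 Baseline

The simplest earlier proof of the JAW guarantee that we know is that of Prinster et al. [2022]. The other arguments cited in Section 2 concern different methods, exchangeable data, or fixed weights. Table 1 shows what becomes of each part of the original proof.

Table 1: Ingredients of the two proofs

| Task | Prinster et al. [2022] | Section 3.2 |
|---|---|---|
| Choosing what to count | Strange points of a leave-two-out comparison array | The failures of JAW itself |
| Passing from weight to probability | Weighted exchangeability | Identity (2) and linearity |
| Handling the order of the data | Permutation argument for a symmetric $\mathcal A$ | Not needed |
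| Bounding the weight | Weighted pair count through areas of rectangles | Weighted pair count in one line |
| Using the quantiles | Showing that a missed point is strange | Inequality (5) |

### 4.2 Analysis

**The permutation argument is removed** The original proof needs the strange points to be determined by the unordered sample. Our proof cannot be using this property implicitly, because it applies in cases where the property is false.

In our notation, a point of positive weight is strange when it satisfies the inequality in (5). Take $n=3$, $w\equiv1$, $\alpha=1/4$ and constant covariates. A point is then strange exactly when it has the strictly larger residual in all three of its comparisons. Let $\mathcal A$ predict the first label in its list.

For the list of labels $(0,1,2,3)$, comparing $3$ with $0$, $1$ and $2$ gives the residual pairs $(2,1)$, $(3,1)$ and $(3,2)$. So $3$ is the only strange label. For the list $(3,2,1,0)$, reflection shows that $0$ is the only strange label. The unordered sample is the same in both cases.

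**What replaces symmetry** Step 2 uses only the fact that two deletions from a list commute. We have not seen the order-dependent form of Theorem 1 stated before, even for $w\equiv1$. It can also be deduced from the symmetric form, by appending independent uniform tags to the covariates and letting the algorithm sort by tag. The benefit here is that neither this reduction nor the hypothesis is needed.

## 5 Conclusion and Future Work

The JAW guarantee follows from two observations. The weighted leave-one-out error of JAW is unbiased for its error under shift, and on every data set the failed runs carry at most a fraction $2\alpha$ of the weight. The factor $2$ cannot be improved in general, even without shift [Barber et al., 2021]. Like the original theorem, the result is marginal and uses the true likelihood ratio. It would be interesting to find an equally short argument for weighted $K$-fold methods, where holding out one point disturbs the folds.

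## Appendix A: Randomized algorithms

Suppose that $\mathcal A$ also takes a random seed, independent of the data. If all leave-one-out fits share one seed, apply Theorem 1 for each value of the seed and average.

Suppose instead that the fits use iid seeds. In the proof, draw iid seeds indexed by the unordered pairs $\{i,j\}$, and use seed $\{i,j\}$ for the fit that omits $Z_i$ and $Z_j$. Each run then uses $n$ iid seeds, so Step 1 holds with the expectation also taken over the seeds. Runs $i$ and $j$ still share a model, so Steps 2 and 3 are unchanged.
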